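\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}_n}
\newcommand{\Sb}{\mathfrak{S}_b}
\newcommand{\CK}{\mathfrak{C}_K}
\newcommand{\Vs}{V^{\star}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\bayes}{bayes}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Tr}{Tr}

\title{A Universal Classical Verifier for Agnostic Quantum Parity Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

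\begin{document}
\maketitle

\begin{abstract}
Caro, Hinsche, Ioannou, Nietner, and Sweke showed that a classical client can verify agnostic parity learning by an untrusted quantum server. They assume that the conditional label expectation has no small non-zero Fourier coefficients and that its norm is almost known. We characterize the distributions on which efficient verification is possible when soundness may rely on an upper bound on this norm, or on no promise about the labels at all. Verification turns out to be equivalent to forecasting: it is possible when the server can forecast labels well enough under an explicit convex loss, and only then. Consequently, a single two-message verifier matches the accuracy of every efficient protocol on every distribution, up to an arbitrarily small constant. This optimality rests on the post-quantum hardness of Learning Parity with Noise for verifiers with random examples, and it is unconditional for verifiers with statistical queries. For a class that contains the original one as well as noisy decision trees and DNF formulas, we compute the best verifiable accuracy of each distribution. On this class we also improve the verification of Fourier-sparse learning from $2$-agnostic to $1$-agnostic.
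\end{abstract}

\tableofcontents

\section{Introduction}

A client who hands a learning problem to a server can easily measure the error of the hypothesis that comes back. In agnostic learning this is not enough, because the client must also be convinced that no member of the benchmark class does noticeably better. Interactive proofs for this purpose were introduced in \cite{GRSY21}.

Caro, Hinsche, Ioannou, Nietner, and Sweke \cite{CHI24} brought this question to quantum learning. Their main verification theorem lets a classical client solve classically hard instances of agnostic parity and Fourier-sparse learning with the help of an untrusted server who holds quantum data. The theorem makes two assumptions on the conditional label expectation $\phi$: every non-zero Fourier coefficient has magnitude at least $\vartheta\geq 1/\poly(n)$, and the norm $\norm{\phi}$ lies in a known interval $[a,b]$. Parities are then verified to any accuracy $\varepsilon\geq 2\sqrt{b^2-a^2}$. Fourier-$k$-sparse functions are verified to any accuracy $\varepsilon\geq 4k\sqrt{b^2-a^2}$, with a factor $2$ in front of the optimal error. The authors prove a lower bound at the single distribution $\phi=0$, and they ask to what extent their assumptions are necessary.

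We answer this question for parities, one distribution at a time. Fourier sparsity plays no role in the answer. What matters is how well the server can forecast labels.

\subsection{Framework}

\paragraph{Agnostic learning:}
Inputs $x$ are uniform on $\X=\{0,1\}^n$ and labels $y$ lie in $\{\pm1\}$. We identify a distribution with the function $\phi(x)=\E[y\mid x]$. The errors of the best parity and of the best classifier are
\[
\opt(\phi)=\frac{1-M(\phi)}{2},\qquad \bayes(\phi)=\frac{1-\E|\phi|}{2},\qquad\text{where } M(\phi)=\max_s\hat\phi(s).
\]
A hypothesis is $\alpha$-agnostic with accuracy $\varepsilon$ if its error is at most $\alpha$ times the best error in the benchmark class, plus $\varepsilon$.

\paragraph{Data access:}
We use the two settings of \cite{CHI24}. In the \emph{example model}, the verifier has classical random examples and the prover has mixture-of-superpositions quantum examples. In the \emph{query model}, the verifier makes statistical queries (SQs) and the prover makes quantum statistical queries. Communication is classical, and both honest parties run in polynomial time.

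\paragraph{Soundness and completeness:}
We require soundness on the whole class
\[
\Sb=\{\phi:\X\to[-1,1] \mid \norm{\phi}\leq b\}.
\]
This bound is all that the soundness analysis of \cite{CHI24} uses. For $b=1$ it is no promise about the labels at all. We then ask at which $\phi\in\Sb$ a protocol can be complete. Some requirement of this kind is needed for the question to be meaningful, since a verifier that has to be sound at only one distribution can have the answer built in.

\subsection{Overview of the Main Results}

A \emph{forecaster} maps an input $x$ to a real number that expresses a belief about its label. It may be quantum and may consume quantum examples, so the verifier need not be able to evaluate it. Its \emph{score} is its expected loss under an explicit convex loss that depends on $b$ (Definition~\ref{def:score}). For $b=1$, the score amounts to twice the misclassification probability.

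\begin{theorem}[Verification is equivalent to forecasting -- Informal]\label{thm:main}
For every $b$ there is an efficient classical verifier $\Vs$ for proper $1$-agnostic parity learning that is unconditionally sound on $\Sb$. Up to an arbitrarily small constant in the accuracy $\varepsilon$, the following hold for every $\phi\in\Sb$.
\begin{enumerate}
\item \textbf{Forecasting suffices:} A prover who can efficiently find a forecaster of score at most $M(\phi)+2\varepsilon$ convinces $\Vs$ at accuracy $\varepsilon$.
\item \textbf{Forecasting is necessary:} Any efficient protocol of accuracy $\varepsilon$ that is sound on $\Sb$, with any number of rounds, can be turned into an efficient algorithm that finds such a forecaster wherever the protocol is complete.
\item \textbf{Universality:} Hence, wherever such a protocol is complete, $\Vs$ is also complete with an efficient prover.
\end{enumerate}
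In the example model, $\Vs$ uses two messages, and Points 2 and 3 assume that Learning Parity with Noise (LPN) with constant noise rates is hard for non-uniform quantum algorithms. In the query model, $\Vs$ uses one message, no assumption is needed, and the loss in accuracy can be any inverse polynomial.
\end{theorem}

For $b=1$ the criterion is particularly simple. Parity learning can be verified to accuracy $\varepsilon$, with no promise on the labels, exactly when the prover can learn to predict them with error
\[
\tfrac12-\opt(\phi)+\varepsilon .
\]

Our second result evaluates the criterion on a concrete class. Let $\CK$ consist of the functions obtained by clipping a function of Fourier $1$-norm at most $K=\poly(n)$ to an interval $[-c,c]\subseteq[-1,1]$. This class contains the distributions of \cite{CHI24}, decision trees with an arbitrary label bias at each leaf, and DNF formulas under classification noise. Define
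\begin{equation}\label{eq:W}
W_b(\phi)=\max\bigl\{\E w \;\big|\; 0\leq w\leq 1-|\phi|,\ \norm{w}^2\leq b^2-\norm{\phi}^2\bigr\},\qquad
\varepsilon_b(\phi)=\max\Bigl\{0,\frac{W_b(\phi)-M(\phi)}{2}\Bigr\}.
\end{equation}

\begin{theorem}[Exact accuracy thresholds -- Informal]\label{thm:explicit}
Consider protocols that are sound on $\Sb$, and let $\phi\in\CK\cap\Sb$.
\begin{itemize}
\item[(a)] One efficient one-message protocol verifies proper $1$-agnostic parity learning at every such $\phi$ to any accuracy above $\varepsilon_b(\phi)$.
\item[(b)] There is no $\phi$ at which an efficient protocol reaches an accuracy noticeably below $\varepsilon_b(\phi)$. In the example model this assumes the hardness of LPN.
\item[(c)] For every $k$, improper $1$-agnostic Fourier-$k$-sparse learning is efficiently verifiable to any accuracy above $\frac12\sqrt{b^2-\norm{\phi}^2}$.
\end{itemize}
\end{theorem}

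The class $\CK$ contains the noisy parities. So these tasks remain hard for a classical learner on its own, unconditionally from SQs \cite{Kea98} and under LPN from random examples. Table~\ref{tab} compares our results with \cite[Theorem 2]{CHI24}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l||c|c|}
\hline
 & \cite{CHI24} & This work\\\hline
Distributions (parities) & $\hat\phi(s)=0$ or $|\hat\phi(s)|\geq\vartheta$ & all that any protocol can handle\\\hline
Parity accuracy & $2\sqrt{b^2-a^2}$ & $\varepsilon_b(\phi)\leq\frac12\sqrt{b^2-a^2}$\\\hline
Parity lower bound & at $\phi=0$, within a factor $6$ & at every $\phi$, matching\\\hline
Fourier-$k$-sparse guarantee & $2$-agnostic & $1$-agnostic\\\hline
Fourier-$k$-sparse accuracy & $4k\sqrt{b^2-a^2}$ & $\frac12\sqrt{b^2-a^2}$\\\hline
\end{tabular}
\caption{\textbf{Efficient verification with soundness on $\Sb$, when $a\leq\norm{\phi}\leq b$:} The accuracies and the Fourier-sparse guarantee in the last column are for $\CK$. Arbitrarily small additive terms are omitted.}
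\label{tab}
\end{table}

\subsection{Related Work}

\paragraph{Verification of quantum learning:}
Ma, Su, and Deng \cite{MSD24} made the protocol of \cite{CHI24} tolerate hardware noise, while keeping the assumption on small Fourier coefficients. The lower bounds in \cite{CHI24,CEH24} follow \cite{MS23}: they simulate the honest prover on one fixed, known instance and obtain a tester. We use the same simulation idea. However, we run the prover on an unknown instance, compare it with a changing surrogate, and extract a learning algorithm.

\paragraph{Verification of classical learning:}
The interactive Goldreich--Levin protocols of \cite{GRSY21,GJK24} work for all Boolean functions, but their prover has membership queries and reports exact labels. We borrow their device of hiding a labeled example among queries. Separate classes for soundness and completeness appear in testable learning \cite{RV23} and in \cite{BDF26}. The latter work relates the sample complexity of verification to identity testing, for a prover who knows the distribution. We are not aware of an earlier efficient verifier for this problem that is optimal on every distribution.

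\paragraph{Learning from distinguishers:}
Vadhan \cite{Vad17} and Kothari and Livni \cite{KL18} turn refutation algorithms into learners by a hybrid argument and boosting; see \cite{LQ25} for an application to testable learning. Improving a surrogate until it fools a family of tests is the method of \cite{TTV09,DKR21}. Point 2 of Theorem~\ref{thm:main} builds on both ideas. The new ingredients are the score and a planting of LPN that matches it exactly.

\paragraph{Fourier-based learning:}
Quantum learners for DNF formulas and decision trees, without verification, appear in \cite{BJ98,CTB24,ADGO25}. Our learner for $\CK$ is a variant of Feldman's reconstruction from heavy Fourier coefficients \cite{Fel12}. Our list-decodable code is the standard concatenation of the Reed--Solomon and Hadamard codes \cite{AGHP92,GS00}. We claim no novelty for these two tools, and prove the versions we need in the appendix.

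\subsection{Techniques and Proof Overview}

\paragraph{From forecasts to certificates:}
If a classifier $h$ has error $e$, then $\hat\phi(s)\leq 2e+\hat h(s)$ for all $s$. Any parity whose correlation noticeably exceeds $2e$ is therefore a heavy Fourier character of $h$, and those can be listed. Our score comes from a Lagrangian version of this inequality that also uses the bound $b$. Since the verifier may be unable to evaluate the forecaster, it requests forecasts on a shifted copy of the positions of a list-decodable code. One position is secretly a labeled example. The example measures the score, and decoding produces the list. The prover never has to commit to a function.

\paragraph{From protocols to forecasts:}
Every forecaster determines a surrogate distribution $p$ and an amplitude $w$ with which a parity can be planted in it, giving $p+w\chi_t$. Suppose that the score is too high and cannot be lowered by adjusting two scale parameters. Then the planted distribution lies in $\Sb$, and the planted parity is good enough that the verifier may not miss it. The protocol must therefore behave differently on planted data and on real data. By LPN it cannot tell planted data from $p$, so it tells $p$ from $\phi$. A hybrid argument converts this into a direction in which the score decreases.

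\subsection{Directions for Future Work}

Our characterization concerns parities. For Fourier-sparse benchmarks we give a better protocol but no universal one. It would also be interesting to treat soundness classes other than $\Sb$. Finally, the prover built in Point 2 of Theorem~\ref{thm:main} has a large polynomial overhead, which we have not tried to reduce.

\subsection{Structure of the Paper}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:score} introduces the score. Theorem~\ref{thm:main} is proved in Section~\ref{sec:universal} and Theorem~\ref{thm:explicit} in Section~\ref{sec:explicit}. Appendix~\ref{app} contains two auxiliary proofs.

\section{Notation and Preliminaries}\label{sec:prelim}

Throughout, $n$ is sufficiently large. The parameters $b\leq1$, $\gamma\leq\frac12$, and $\varepsilon$ are at least $1/\poly(n)$, and $2^{-\poly(n)}\leq\delta\leq\frac13$. Real numbers are stored with polynomially many bits, and we suppress the exponentially small rounding errors. Numbered results of \cite{CHI24} refer to its arXiv version.

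\subsection{Boolean Fourier Analysis}

We write $\chi_s(x)=(-1)^{s\cdot x}$, $\langle f,g\rangle=\E[fg]$, $\norm{f}^2=\langle f,f\rangle$, and $\hat f(s)=\langle f,\chi_s\rangle$. By Parseval's identity, a function with values in $[-1,1]$ has at most $1/\tau^2$ coefficients of magnitude at least $\tau$. The projection onto $[-c,c]$ is $\clip_c$, and $\sgn(0)=1$.

\subsection{Data Oracles}

A mixture-of-superpositions example is a copy of the state $\rho_\phi$ prepared as follows. Draw labels $f(x)$ with mean $\phi(x)$, independently for all $x$, and output $2^{-n/2}\sum_x|x,f(x)\rangle$. Measuring $\rho_\phi$ in the computational basis gives a random example.

An SQ consists of a deterministic circuit $g:\X\times\{\pm1\}\to[-1,1]$ and a tolerance $\tau\geq1/\poly(n)$. Any number within $\tau$ of $\E_\phi[g(x,y)]$ is a valid answer, and guarantees must hold for every oracle that gives valid answers. A quantum SQ likewise estimates the expectation in $\rho_\phi$ of an observable of norm at most $1$. Diagonal observables give ordinary SQs.

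\begin{fact}[{\cite[Corollary 5 and Theorem 6]{CHI24}; \cite{GL89,KM93}}]\label{fact:heavy}
Let $\tau\geq1/\poly(n)$. In both models, the prover can efficiently compute, with probability $1-\delta$, a list that contains every $s$ with $|\hat\phi(s)|\geq\tau$. The same can be done classically for a function $\X\to[-1,1]$ that is given as a circuit.
\end{fact}

In particular, the prover can find $s_0$ with $\hat\phi(s_0)\geq M(\phi)-\gamma$. It takes $\tau=\gamma/4$, adds one unlisted string to the list, estimates all listed coefficients to within $\tau$, and picks the largest.

\subsection{Interactive Verification of Learning}

\begin{definition}[Soundness and completeness]
Let $V$ be a classical verifier that either rejects or outputs a string $s$.
\begin{itemize}
\item $V$ is \emph{$\varepsilon$-sound on $\Sb$} with error $\delta$ if, for every $\phi\in\Sb$ and every unbounded prover, it outputs an $s$ with $\hat\phi(s)<M(\phi)-2\varepsilon$ with probability at most $\delta$. The prover may know $\phi$, but it does not see the coins or the oracle answers of $V$.
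\item A pair $(V,P)$ is \emph{complete at $\phi$} with error $\delta$ if $V$ rejects with probability at most $\delta$ when both parties have oracles for $\phi$.
\end{itemize}
\end{definition}

The excess error of $\chi_s$ is $(M(\phi)-\hat\phi(s))/2$. A sound pair that is complete on a class $\mathfrak D\subseteq\Sb$ therefore gives proper $1$-agnostic verification with respect to $\mathfrak D$ in the sense of \cite{CHI24}, with confidence parameter $2\delta$.

\begin{definition}[The assumption $\mathrm{LPN}_\eta$]
Let $t\in\X$ be uniform. An LPN sample is a pair $(x,\sigma)$, where $x$ is uniform and $\sigma$ is $\chi_t(x)$ negated with probability $\eta\in(0,\frac12)$. The assumption $\mathrm{LPN}_\eta$ states that polynomial-size quantum circuits with quantum advice have negligible advantage in distinguishing polynomially many such samples from uniform pairs.
\end{definition}

\section{Forecasters and Their Scores}\label{sec:score}

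A \emph{forecaster} $F$ is a classically described polynomial-time procedure that maps $x\in\X$ to a real number $F(x)$. It may be randomized or quantum and may use fresh copies of $\rho_\phi$. Different evaluations are independent. We call $F$ \emph{explicit} if it is a deterministic classical circuit, and in the query model we consider only explicit forecasters. A \emph{trainer} is an efficient quantum algorithm with the prover's oracle that outputs a number $\lambda\geq0$ and a forecaster.

\begin{definition}[Score]\label{def:score}
For $\lambda\geq0$ let $H_\lambda(v)=\max_{|u|\leq1}(vu-\lambda u^2)$, and put
\[
A_\lambda(v)=\frac{H_\lambda(v+1)+H_\lambda(v-1)}2,\qquad G_\lambda(v)=\frac{H_\lambda(v+1)-H_\lambda(v-1)}2 .
\]
The \emph{loss} is $\ell_\lambda(v,y)=\lambda b^2+A_\lambda(v)-vy$. The \emph{score} of $(\lambda,F)$ is $S(\lambda,F)=\E[\ell_\lambda(F(x),y)]$, where $(x,y)$ is an example from $\phi$.
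\end{definition}

The function $H_\lambda$ is convex and $1$-Lipschitz, and $0\leq H_\lambda(v)\leq|v|$. Hence $|G_\lambda|\leq1$ and $0\leq A_\lambda(v)\leq|v|+1$. For $\sigma\in\{\pm1\}$ we have $A_\lambda(v)+\sigma G_\lambda(v)=H_\lambda(v+\sigma)\geq(v+\sigma)u-\lambda u^2$. This gives our basic inequality
\begin{equation}\label{eq:key}
\ell_\lambda(v,u)\ \geq\ \sigma u+\lambda(b^2-u^2)-\sigma G_\lambda(v)\qquad\text{for all } v\in\mathbb R,\ u\in[-1,1],\ \sigma\in\{\pm1\}.
\end{equation}
For $\lambda>0$, the maximum defining $H_\lambda(v)$ is attained at $u=\clip_1(v/2\lambda)$, and we have $\partial_vH_\lambda=u$ and $\partial_\lambda H_\lambda=-u^2$. Define $U$ and $D$ by $\clip_1\bigl((v+\sigma)/2\lambda\bigr)=U+\sigma D$ for $\sigma=\pm1$. Averaging over $\sigma$ yields
\begin{equation}\label{eq:A}
A_\lambda(v)=vU+D-\lambda(U^2+D^2),\qquad \partial_vA_\lambda=U,\qquad \partial_\lambda A_\lambda=-(U^2+D^2).
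\end{equation}

\begin{lemma}\label{lem:score}
Let $\phi\in\Sb$, let $\lambda\geq0$, and let $F$ be a forecaster.
\begin{itemize}
\item[(i)] $S(\lambda,F)\geq W_b(\phi)\geq0$.
\item[(ii)] If $B\geq1+2\lambda$, then $S(\lambda,\clip_B(F))\leq S(\lambda,F)$.
\item[(iii)] If $0<\Lambda<\lambda$, then $S(\Lambda,\frac\Lambda\lambda F)\leq S(\lambda,F)+\frac1{4\Lambda}$.
\item[(iv)] If $|F|\leq1$, then $S(0,F)$ is twice the error of the randomized classifier with mean $F$. If $b=1$, then $S(0,G_\lambda(F))\leq S(\lambda,F)$ for every $F$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $w$ be feasible in \eqref{eq:W}. Apply \eqref{eq:key} with $u=\phi(x)+\sigma w(x)$ and average over $\sigma$. Since $\ell_\lambda$ is affine in its second argument, this gives $\ell_\lambda(F(x),\phi(x))\geq w(x)+\lambda(b^2-\phi(x)^2-w(x)^2)$. Taking expectations, $S(\lambda,F)\geq\E w$. The choice $w=0$ is feasible.

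(ii) For $|v|\geq1+2\lambda$ we have $A_\lambda(v)=|v|-\lambda$. On each of these two rays, $A_\lambda(v)-vy$ is non-decreasing in $|v|$.

(iii) Let $\theta=\Lambda/\lambda$. As $H_\Lambda'$ is $\frac1{2\Lambda}$-Lipschitz, $A_\Lambda(\theta v)\leq H_\Lambda(\theta v)+\frac1{4\Lambda}$. Moreover, $H_\Lambda(\theta v)=\theta H_\lambda(v)\leq\theta A_\lambda(v)$ by convexity. So the new score is at most $\theta S(\lambda,F)+\frac1{4\Lambda}$, and $S(\lambda,F)\geq0$ by (i).

(iv) For $|v|\leq1$ we have $\ell_0(v,y)=1-vy$. For $b=1$, inequality \eqref{eq:key} with $u=\sigma=y$ reads $\ell_\lambda(v,y)\geq1-yG_\lambda(v)$.
\end{proof}

\section{Universal Classical Verification of Quantum Parity Learning}\label{sec:universal}

\subsection{From Forecasting to Verification}

The verifier uses the following list-decodable code, which we construct in Appendix~\ref{app}.

\begin{lemma}\label{lem:code}
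In time $\poly(n/\gamma)$ one can compute $d_1,\dots,d_q\in\X$ with the following property. For every $w\in[-1,1]^q$, the set
\[
L(w)=\Bigl\{s\in\X \;\Big|\; \Bigl|\frac1q\sum_{i=1}^q w_i\chi_s(d_i)\Bigr|\geq\gamma\Bigr\}
\]
has at most $2/\gamma^2$ elements and can be computed in time $\poly(n/\gamma)$.
\end{lemma}

\begin{theorem}[Formal statement of Theorem~\ref{thm:main}, Point 1]\label{thm:verifier}
Let $\gamma\leq\varepsilon$. In both models there is an efficient verifier $\Vs=\Vs(b,\varepsilon,\gamma,\delta)$ that is $\varepsilon$-sound on $\Sb$ with error $\delta$. Every trainer can be turned into an efficient prover $P$ such that $(\Vs,P)$ is complete with error $\delta$ at every $\phi\in\Sb$ at which the trainer achieves
\[
S(\lambda,F)\leq M(\phi)+2\varepsilon-9\gamma
\]
with probability at least $1-\delta/4$.

In the example model, the protocol has two messages. The verifier uses $\mathcal O(\log(1/\delta)/\gamma^4)$ examples, and $\mathcal O(\log(1/\gamma\delta)/\gamma^2)$ examples if $b=1$. For explicit forecasters there is a one-message version in both models, whose running time is polynomial in $n$ and the size of the forecaster.
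\end{theorem}

\begin{proof}
Put $\Lambda=0$ if $b=1$ and $\Lambda=1/\gamma$ otherwise, and let $B=1+2\Lambda$. For $\lambda\leq\Lambda$ and $|v|\leq B$ we have $|\ell_\lambda(v,y)|\leq4B$. Choose $N=\mathcal O(B^2\log(1/\delta)/\gamma^2)$ so large that, by Hoeffding's inequality, the mean of $N$ independent variables in $[-4B,4B]$ is within $\gamma$ of its expectation with probability at least $1-\delta/4$. Write $M=M(\phi)$.

The honest prover runs the trainer and normalizes its output by Lemma~\ref{lem:score}. It uses (iv) if $b=1$, and otherwise (iii), if needed, followed by (ii). If the trainer succeeds, then afterwards $\lambda\leq\Lambda$, $|F|\leq B$, and $S(\lambda,F)\leq M+2\varepsilon-8\gamma$. The prover also finds, with probability $1-\delta/4$, a string $s_0$ with $\hat\phi(s_0)\geq M-\gamma$. The protocol is as follows.
\begin{enumerate}
\item $\Vs$ draws examples $(x_j,y_j)$ and independent uniform indices $i_j\in[q]$, for $j\in[N]$. It sends the strings $z_j=x_j\oplus d_{i_j}$.
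\item $P$ sends $s_0$, a number $\lambda\in[0,\Lambda]$, and values $v_{ji}\in[-B,B]$ for $j\in[N]$ and $i\in[q]$. The honest prover sets $v_{ji}=F(z_j\oplus d_i)$. Malformed messages are rejected.
\item $\Vs$ computes
\[
\tilde S=\frac1N\sum_{j=1}^N\ell_\lambda(v_{ji_j},y_j),\qquad L=\{s_0\}\cup\bigcup_{j=1}^N L\bigl(G_\lambda(v_{j1}),\dots,G_\lambda(v_{jq})\bigr).
\]
\item From fresh data, $\Vs$ estimates $\hat\phi(s)$ for all $s\in L$ to within $\gamma$, with total failure probability $\delta/4$. Let $s_{\rm out}$ have the largest estimate, and call this estimate $\mu$. If $\tilde S\leq\mu+2\varepsilon-5\gamma$, then $\Vs$ outputs $s_{\rm out}$. Otherwise it rejects.
\end{enumerate}
Since $|L|\leq1+2N/\gamma^2$, Step 4 takes $\mathcal O(\log(1/\gamma\delta)/\gamma^2)$ examples. This gives the stated complexities.

\emph{Completeness.} With the honest prover, $v_{ji_j}=F(x_j)$, so $\tilde S$ is a mean of $N$ independent variables with expectation $S(\lambda,F)$. With probability $1-\delta$, the trainer succeeds, $s_0$ is as described, the estimates of Step 4 are accurate, and $\tilde S\leq S(\lambda,F)+\gamma$. Then $\tilde S\leq M+2\varepsilon-7\gamma$ and $\mu\geq M-2\gamma$, so $\Vs$ accepts.

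\emph{Soundness.} Fix $\phi\in\Sb$, any prover, and a string $t$ with $\hat\phi(t)=M$. Let $\avg$ denote the average over all pairs $(j,i)$, where functions on $\X$ are evaluated at $z_j\oplus d_i$. The $z_j$ are independent and uniform. Hence each of the inequalities
\[
\avg(\chi_t\phi)\geq M-\gamma,\qquad \Lambda\bigl(\avg(\phi^2)-b^2\bigr)\leq\gamma
\]
fails with probability at most $\delta/4$. Next, condition on all $z_j$ and on the prover's message. The pairs $(i_j,y_j)$ remain independent, $i_j$ remains uniform, and $y_j$ has mean $\phi(z_j\oplus d_{i_j})$ given $i_j$. So, except with probability $\delta/4$,
\[
\tilde S\geq\avg\ell_\lambda(v_{ji},\phi)-\gamma .
\]
Assume that these three inequalities hold and that Step 4 is accurate. This has probability at least $1-\delta$.

If $t\in L$, then $\hat\phi(s_{\rm out})\geq M-2\gamma\geq M-2\varepsilon$. If $t\notin L$, then $\avg(\chi_tG_\lambda(v_{ji}))<\gamma$, because $\chi_t(z_j\oplus d_i)=\chi_t(z_j)\chi_t(d_i)$. Apply \eqref{eq:key} at every point, with $u=\phi$ and $\sigma=\chi_t$:
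\begin{equation}\label{eq:sound}
\tilde S\geq\avg(\chi_t\phi)+\lambda\bigl(b^2-\avg(\phi^2)\bigr)-\avg(\chi_tG_\lambda(v_{ji}))-\gamma\geq M-4\gamma .
\end{equation}
If $\Vs$ accepts, then $\hat\phi(s_{\rm out})\geq\mu-\gamma\geq\tilde S-2\varepsilon+4\gamma\geq M-2\varepsilon$.

\emph{The one-message version.} The prover sends $s_0$, $\lambda\in[0,\Lambda]$, and a circuit $F$, whose outputs the verifier clips to $[-B,B]$. The verifier draws uniform $z_j$ and computes $v_{ji}=F(z_j\oplus d_i)$ and $L$ on its own. It takes $\tilde S$ to be a $\gamma$-accurate estimate of $S(\lambda,F)$ and runs Step 4. In the query model this takes $|L|+1$ SQs of tolerance $\gamma/4B$. Completeness is unchanged. For soundness, Hoeffding's inequality gives $\E[\chi_tG_\lambda(F)]\leq\avg(\chi_tG_\lambda(v_{ji}))+\gamma$ except with probability $\delta/4$. If $t\notin L$, the right-hand side is below $2\gamma$, and the expectation of \eqref{eq:key} gives $S(\lambda,F)\geq M-2\gamma$. So $\tilde S\geq M-3\gamma$, and we conclude as after \eqref{eq:sound}.
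\end{proof}

\subsection{From Verification to Forecasting}\label{sec:converse}

In this subsection, $(V,P)$ is an arbitrary efficient pair such that $V$ is $\varepsilon$-sound on $\Sb$ with error $\frac13$. Both algorithms are clocked, so their resource bounds hold on all inputs. We consider any $\phi\in\Sb$ at which the pair is complete with error $\frac13$, and write $M=M(\phi)$. In the example model we assume $\mathrm{LPN}_\eta$. In the query model we assume nothing and set $\eta=0$. The algorithms we construct depend on $\phi$ only through the prover's oracle.

A \emph{simulator} for a pair of functions $(p,w)$ maps $(x,\sigma)\in\X\times\{\pm1\}$ to a random label with mean $p(x)+\sigma w(x)$. In the example model it may be quantum and use copies of $\rho_\phi$. In the query model it is classical. On uniform pairs $(x,\sigma)$ it produces examples from $p$.

\begin{lemma}[Finding a direction of improvement]\label{lem:direction}
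There are $\omega\geq1/\poly(n)$, depending only on $V$ and $\gamma$, and an efficient algorithm with the prover's oracle that does the following. Given a polynomial-time simulator for $(p,w)$, it outputs a forecaster $f$ with values in $[-1,1]$. The size and running time of $f$ are bounded by a polynomial that does not depend on the simulator. If
\begin{equation}\label{eq:plant}
\norm p^2+\norm w^2\leq b^2-2^{1-n/4}\qquad\text{and}\qquad\E w\geq M+2\varepsilon+2\eta+3\gamma,
\end{equation}
then with probability at least $\omega$ the output satisfies $\E[f(\phi-p)]\geq\omega$. The forecaster $f$ is explicit in the query model, and also if the protocol consists of one message from $P$ to $V$.
\end{lemma}

\begin{proof}
For $t\in\X$ define the planted distribution
\[
\psi_t=p+(1-2\eta)\,w\chi_t .
\]
It takes values in $[-1,1]$ because $|p|+|w|\leq1$. Call $t$ \emph{good} if $|\hat p(t)|$ and $|\widehat{pw}(t)|$ are both at most $2^{-n/4}$. By Parseval, all but a $2^{1-n/2}$ fraction of strings are good. For good $t$, condition \eqref{eq:plant} gives
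\[
\norm{\psi_t}^2\leq\norm p^2+\norm w^2+2|\widehat{pw}(t)|\leq b^2,\qquad \hat\psi_t(t)\geq\E w-2\eta-2^{-n/4}>M+2\varepsilon+2\gamma .
\]
So $\psi_t\in\Sb$, and any $s$ with $\hat\psi_t(s)\leq\hat\phi(s)+2\gamma$ satisfies $\hat\psi_t(s)<M(\psi_t)-2\varepsilon$. When the verifier's data come from $\psi_t$, the prover $P$ with its oracle for $\phi$ is one particular dishonest prover. Soundness therefore gives the following.
\begin{itemize}
\item[$(*)$] Let $t$ be good. If $V$ has an oracle for $\psi_t$ and $P$ has an oracle for $\phi$, then with probability at most $\frac13$ the verifier outputs an $s$ with $|\hat\psi_t(s)-\hat\phi(s)|\leq2\gamma$.
\end{itemize}

\emph{The example model.} Suppose that $V$ uses $m_0$ examples. Let $m_1=\mathcal O(1/\gamma^2)$ examples suffice to estimate a Fourier coefficient to within $\gamma/2$ with probability $0.99$, and let $m=m_0+m_1$. Define a test $T$ on $m$ labeled points as follows. Run $V$ on the first $m_0$ points against $P$, who receives copies of $\rho_\phi$. If $V$ rejects, output $0$. If $V$ outputs $s$, compute the mean of $y\chi_s(x)$ on the other $m_1$ points and on $m_1$ fresh examples from $\phi$. Output $1$ if these means differ by at most $\gamma$, and $0$ otherwise.

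Let $\pi(\psi)$ be the probability that $T$ outputs $1$ on independent examples from $\psi$. Completeness gives $\pi(\phi)\geq\frac23-0.02$. Statement $(*)$ gives $\E_t\,\pi(\psi_t)\leq\frac13+0.02+o(1)$.

The simulator turns LPN samples with secret $t$ into examples from $\psi_t$, and it turns uniform pairs into examples from $p$. The simulator followed by $T$ is a polynomial-size quantum circuit whose advice consists of copies of $\rho_\phi$ and does not depend on $t$. By $\mathrm{LPN}_\eta$, we have $|\pi(p)-\E_t\,\pi(\psi_t)|=o(1)$. Since the assumption is non-uniform, this bound holds simultaneously for all $\phi$ and all simulators within a given polynomial cost. Thus $\pi(\phi)-\pi(p)\geq\frac14$.

Choose $i\in[m]$ uniformly. Draw examples $e_1,\dots,e_{i-1}$ from $\phi$ and $e_{i+1},\dots,e_m$ from $p$, and store them in the forecaster
\[
f(x)=T(e_1,\dots,e_{i-1},(x,1),e_{i+1},\dots,e_m)-T(e_1,\dots,e_{i-1},(x,-1),e_{i+1},\dots,e_m).
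\]
Evaluating $f$ does not call the simulator. Changing the distribution of the $i$-th point from $p$ to $\phi$ raises the acceptance probability of $T$ by $\frac12\E[f(\phi-p)]$. These differences telescope, so the mean of $\E[f(\phi-p)]$ over the stored choices is $\frac2m(\pi(\phi)-\pi(p))\geq\frac1{2m}$. The quantity never exceeds $2$. Hence it is at least $\frac1{4m}$ with probability at least $\frac1{8m}$, and we take $\omega=\frac1{8m}$.

For a one-message protocol, we also sample and store the prover's message, the coins of $V$, and the fresh examples used by $T$. The averaging argument is unchanged, and $f$ becomes explicit.

\emph{The query model.} Suppose that $V$ makes at most $m$ queries, each of tolerance at least $\tau$, where without loss of generality $\tau\leq\gamma$. Run $V$ against $P$, who uses the oracle for $\phi$. Answer each query $g$ of $V$ by an empirical mean over examples from $p$, so that with probability $1-o(1)$ all answers are within $\tau/4$ of $\E_p[g]$. If $V$ outputs $s$, append the query $y\chi_s(x)$. For each query put $f_g(x)=\frac12(g(x,1)-g(x,-1))$. Then
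\[
\E_\phi[g]-\E_p[g]=\E[f_g(\phi-p)],\qquad \E_{\psi_t}[g]-\E_p[g]=\widehat{f_gw}(t).
\]
Call the run \emph{quiet} if all answers are within $\tau/4$ of $\E_p[g]$ and all queries satisfy $|\E[f_g(\phi-p)]|\leq\tau/4$.

For a distribution $\psi$, consider the oracle that returns our answer whenever it is valid for $\psi$, and the exact value otherwise. This is a valid oracle for $\psi$. The run with this oracle coincides with our run as long as our answers are valid.

In a quiet run all answers are valid for $\phi$. By completeness, the run is quiet and rejecting with probability at most $\frac13$. Now draw a uniform $t$, independently of the run. By Parseval, with probability $1-o(1)$ the string $t$ is good and $|\widehat{f_gw}(t)|\leq\tau/4$ holds for all queries. In this case all answers of a quiet run are valid for $\psi_t$, and its output satisfies $|\hat\psi_t(s)-\hat\phi(s)|\leq\tau/2$. By $(*)$, the run is quiet and accepting with probability at most $\frac13+o(1)$.

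It follows that, with probability at least $\frac14$, some query has $|\E[f_g(\phi-p)]|>\tau/4$. We output $\pm f_g$ for a random query and a random sign (or $0$ if there was no query), and take $\omega=\min\{\frac\tau4,\frac1{8(m+1)}\}$.
\end{proof}

We now use these directions in a descent on the score.

\begin{theorem}[Formal statement of Theorem~\ref{thm:main}, Point 2]\label{thm:converse}
Under the assumptions of this subsection, there is a trainer with the following property. At every $\phi\in\Sb$ at which $(V,P)$ is complete with error $\frac13$, it achieves
\[
S(\lambda,F)\leq M(\phi)+2\varepsilon+2\eta+7\gamma
\]
with probability at least $1-\delta$. The forecaster is explicit in the query model, and also if $(V,P)$ has one message.
\end{theorem}

\begin{proof}
With $\omega$ from Lemma~\ref{lem:direction}, set
\begin{gather*}
\kappa=\min\Bigl\{\frac\omega4,\frac\gamma2\Bigr\},\qquad\beta=(1+\kappa)b^2,\qquad\lambda_{\max}=\frac2{\kappa b^2},\qquad B=1+2\lambda_{\max},\\
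\nu=\gamma\kappa b^2,\qquad C=\frac{2B^2}\gamma,\qquad\alpha=\frac\nu{2C},\qquad\xi=\frac{\nu^2}{4C}.
\end{gather*}
These numbers and their inverses are polynomially bounded, and $\alpha\leq\gamma/2$. We minimize the penalized score
\[
J(\lambda,F)=S(\lambda,F)+\kappa b^2\lambda
\]
while maintaining $\lambda\geq\gamma/2$, $|F|\leq B$, and $J\leq2$. Since $S\geq0$, the last condition implies $\lambda\leq\lambda_{\max}$. We start at $(\lambda,F)=(\gamma,0)$, where $J\leq2\gamma+1\leq2$.

\emph{The algorithm.} In each round we form the following candidates:
\begin{enumerate}
\item $(\lambda+\alpha,F)$;
\item $(\lambda-\alpha,F)$, provided that $\lambda\geq\gamma$;
\item $(\lambda,(1-\alpha)F)$;
\item $(\lambda,\clip_B(F+\alpha f))$, for $\mathcal O(\omega^{-1}\log(1/\xi\delta))$ independent outputs $f$ of Lemma~\ref{lem:direction}.
\end{enumerate}
The simulator passed to the lemma evaluates $F(x)$ and returns a label with mean $(1-2\kappa)\clip_1\bigl((F(x)+\sigma)/2\lambda\bigr)$. We estimate $J$ to within $\xi/8$ for the current pair and for every candidate. If some candidate has an estimate at least $\xi/2$ below the current one, we move to it. Otherwise we stop and output the current pair.

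If the estimates are accurate, each move lowers $J$ by at least $\xi/4$. So there are at most $8/\xi$ moves, and we cut the algorithm off if there are more. Each move adds a few arithmetic operations and at most one evaluation of some $f$ to the forecaster. The cost of $f$ does not depend on the simulator. Hence all forecasters and simulators that occur obey one polynomial bound, and they are classical when the $f$ are explicit. The losses are polynomially bounded, so the estimates can be obtained efficiently, with total failure probability $\delta/2$.

It remains to show that if
\begin{equation}\label{eq:high}
J(\lambda,F)>M+2\varepsilon+2\eta+7\gamma,
\end{equation}
then some candidate lowers $J$ by at least $\xi$, except with probability $\xi\delta/18$. Given this, with probability $1-\delta$ the algorithm does not stop while \eqref{eq:high} holds, and the theorem follows from $S\leq J$.

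\emph{First-order estimates.} Let $U$ and $D$ be the quantities in \eqref{eq:A} at $v=F(x)$, and let $Q=\E[U^2+D^2]$. Expectations include the randomness of $F$. By \eqref{eq:A},
\begin{equation}\label{eq:J}
J(\lambda,F)=\E D+\lambda(\beta-Q)+\E[F(U-\phi)].
\end{equation}
On the range $\lambda\geq\gamma/2$, the function $U$ is $\frac1\gamma$-Lipschitz in $v$. The function $U^2+D^2$ is $\frac4\gamma$-Lipschitz in $\lambda$, because the derivative of $\clip_1(v/2\lambda)^2$ with respect to $\lambda$ has magnitude at most $2/\lambda$. Within this range, and for any $\Delta$ with $|\Delta|\leq B$ that is independent of $y$ given $x$, we obtain
\begin{align*}
J(\lambda\pm\alpha,F)&\leq J(\lambda,F)\pm\alpha(\beta-Q)+C\alpha^2,\\
J(\lambda,F+\alpha\Delta)&\leq J(\lambda,F)+\alpha\,\E[\Delta(U-\phi)]+C\alpha^2.
\end{align*}
Since $-\alpha\nu+C\alpha^2=-\xi$, it suffices to find a candidate whose first-order coefficient is at most $-\nu$.

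\emph{Case 1: $Q-\beta\geq\kappa b^2$.} The first candidate works, as $\kappa b^2\geq\nu$.

\emph{Case 2: $\lambda(\beta-Q)\geq2\gamma$.} Then $\lambda\geq\gamma$, because $\beta-Q\leq2$. Also, $\beta-Q\geq2\gamma/\lambda_{\max}=\nu$. So the second candidate is available and works.

\emph{Case 3: $\E[F(U-\phi)]\geq\gamma$.} The third candidate, for which $\Delta=-F$, works.

\emph{Case 4: none of the above.} Then $Q<(1+2\kappa)b^2$, and \eqref{eq:J} gives $\E D>J-3\gamma$. Our simulator has $p(x)=(1-2\kappa)\E[U\mid x]$ and $w(x)=(1-2\kappa)\E[D\mid x]$. By Jensen's inequality,
\[
\norm p^2+\norm w^2\leq(1-2\kappa)^2Q\leq(1-2\kappa)b^2\leq b^2-2^{1-n/4}.
\]
Moreover, $\E w\geq\E D-2\kappa>J-4\gamma$. Together with \eqref{eq:high}, this establishes \eqref{eq:plant}. So, except with probability $\xi\delta/18$, one of the outputs $f$ has $\E[f(\phi-p)]\geq\omega$. The evaluations of $f$ and $F$ are independent given $x$, and therefore
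\[
\E[f(U-\phi)]\leq\E[f(p-\phi)]+2\kappa\leq-\omega/2\leq-\nu .
\]
By Lemma~\ref{lem:score}(ii), clipping to $[-B,B]$ does not increase $J$. So the corresponding candidate of the fourth kind works.
\end{proof}

\begin{corollary}[Formal statement of Theorem~\ref{thm:main}, Point 3]\label{cor:universal}
Under the same assumptions, let $\Vs=\Vs(b,\varepsilon+\eta+8\gamma,\gamma,\delta)$. There is an efficient prover $P^\star$ such that $(\Vs,P^\star)$ is complete with error $\delta$ at every $\phi\in\Sb$ at which $(V,P)$ is complete with error $\frac13$. In the query model, $(\Vs,P^\star)$ has one message.
\end{corollary}

\begin{proof}
Use the trainer of Theorem~\ref{thm:converse}, with confidence parameter $\delta/4$, in Theorem~\ref{thm:verifier}. Its score suffices, because $2\varepsilon+2\eta+7\gamma=2(\varepsilon+\eta+8\gamma)-9\gamma$.
\end{proof}

For $b=1$, Lemma~\ref{lem:score}(iv) identifies a score of $M(\phi)+2\varepsilon$ with a classification error of $\frac12-\opt(\phi)+\varepsilon$. This is the criterion stated in the introduction.

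\section{Exact Thresholds and Fourier-Sparse Learning}\label{sec:explicit}

\begin{definition}[Clipped functions of bounded Fourier $1$-norm]
For $1\leq K\leq\poly(n)$ let
\[
\CK=\Bigl\{\clip_c(g)\;\Big|\; c\in[0,1],\ g:\X\to\mathbb R,\ \sum_s|\hat g(s)|\leq K\Bigr\}.
\]
\end{definition}

If all non-zero coefficients of $\phi$ have magnitude at least $\vartheta$, then $\sum_s|\hat\phi(s)|\leq\norm\phi^2/\vartheta$. So the class of \cite{CHI24} lies in $\mathfrak C_{1/\vartheta}$. The indicator of a conjunction has Fourier $1$-norm $1$. Hence $\CK$ contains every decision tree with $K$ leaves and leaf values in $[-1,1]$. For a DNF formula with term indicators $T_1,\dots,T_r$, the function $g=1-2\sum_iT_i$ has $|g|\geq1$ and its sign computes the formula. Under classification noise of rate $\eta_0$ we get $\phi=\clip_{1-2\eta_0}(g)\in\mathfrak C_{2r+1}$. The following lemma is proved in Appendix~\ref{app}.

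\begin{lemma}\label{lem:learn}
Let $1/\poly(n)\leq\zeta\leq1$. In both models and for every $\phi\in\CK$, the prover can efficiently find, with probability $1-\delta$, a circuit $p:\X\to[-1,1]$ with $\norm{p-\phi}\leq\zeta$.
\end{lemma}

\subsection{Verifying Parity Learning to the Optimal Accuracy}

\begin{theorem}[Formal statement of Theorem~\ref{thm:explicit}, (a) and (b)]\label{thm:threshold}
The following hold in both models.
\begin{itemize}
\item[(a)] There is an efficient prover with which the one-message version of $\Vs(b,\varepsilon,\gamma,\delta)$ is complete with error $\delta$ at every $\phi\in\CK\cap\Sb$ that satisfies $\varepsilon\geq\varepsilon_b(\phi)+7\gamma$.
\item[(b)] Let $(V,P)$ and $\eta$ be as in Section~\ref{sec:converse}. If the pair is complete with error $\frac13$ at $\phi\in\Sb$, then $\varepsilon\geq\varepsilon_b(\phi)-\eta-4\gamma$.
\end{itemize}
\end{theorem}

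\begin{proof}
Part (b) follows from Theorem~\ref{thm:converse} and Lemma~\ref{lem:score}(i), which together give $W_b(\phi)\leq M(\phi)+2\varepsilon+2\eta+7\gamma$.

For (a), the hypothesis gives $W_b(\phi)+5\gamma\leq M(\phi)+2\varepsilon-9\gamma$. By Theorem~\ref{thm:verifier}, it suffices to train an explicit forecaster of score at most $W_b(\phi)+5\gamma$. For $\lambda>0$ and $u\in[-1,1]$ define
\[
w_\lambda(u)=\min\Bigl\{\frac1{2\lambda},1-|u|\Bigr\},\qquad v_\lambda(u)=\sgn(u)\bigl(1+2\lambda(|u|-w_\lambda(u))\bigr).
\]
Abbreviating these as $w$ and $v$, we claim that $\clip_1((v+\sigma)/2\lambda)=u+\sigma w$. By symmetry, take $u\geq0$. Then $(v-1)/2\lambda=u-w\in[-1,1]$. Furthermore, $(v+1)/2\lambda=u-w+1/\lambda$. This equals $u+w\leq1$ if $w=1/2\lambda$, and it is at least $u+w=1$ otherwise. The claim follows.

Let $p$ come from Lemma~\ref{lem:learn} with $\zeta=\gamma^2/10$. By the claim and \eqref{eq:A},
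\[
S(\lambda,v_\lambda(p))=\E\bigl[w_\lambda(p)+\lambda(b^2-p^2-w_\lambda(p)^2)\bigr]+\E[v_\lambda(p)(p-\phi)].
\]
The function $w_\lambda(u)$ is $1$-Lipschitz, the function $u^2+w_\lambda(u)^2$ is $2$-Lipschitz, and $|v_\lambda|\leq1+2\lambda$. With $\Delta=b^2-\norm\phi^2$, we conclude that
\[
S(\lambda,v_\lambda(p))\leq R(\lambda)+(2+4\lambda)\zeta,\qquad\text{where } R(\lambda)=\E[w_\lambda(\phi)]+\lambda\bigl(\Delta-\norm{w_\lambda(\phi)}^2\bigr).
\]
The function $R$ is $1$-Lipschitz, since $R(\lambda)=\E\max_{0\leq w\leq1-|\phi(x)|}\bigl(w+\lambda(\Delta-w^2)\bigr)$.

Next, some $\lambda\in[\frac\gamma2,\frac1{2\gamma}]$ has $R(\lambda)\leq W_b(\phi)+\gamma$. If $\norm{w_\lambda(\phi)}^2\geq\Delta$ at $\lambda=\frac1{2\gamma}$, then $R(\lambda)\leq\gamma$ there. If $\norm{w_\lambda(\phi)}^2\leq\Delta$ at $\lambda=\frac\gamma2$, then $w_\lambda(\phi)$ is feasible in \eqref{eq:W}, and $R(\lambda)\leq W_b(\phi)+\frac\gamma2$ there. Otherwise, by continuity, $\norm{w_\lambda(\phi)}^2=\Delta$ for an intermediate $\lambda$, and then $R(\lambda)\leq W_b(\phi)$.

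The trainer tries every positive multiple $\lambda$ of $\gamma$ up to $2/\gamma$. One of them has $R(\lambda)\leq W_b(\phi)+2\gamma$, and hence score at most $W_b(\phi)+3\gamma$. It estimates all scores to within $\gamma$ and outputs the pair with the smallest estimate. This pair has score at most $W_b(\phi)+5\gamma$. The total failure probability can be made at most $\delta/4$.
\end{proof}

\begin{remark}[Evaluating the threshold]
By Cauchy--Schwarz, $W_b(\phi)\leq\sqrt{b^2-\norm\phi^2}$. Also, $M(\phi)\geq-2^{-n}$, since the coefficients sum to $\phi(0)$. If $\norm\phi\geq a$, we therefore have $\varepsilon_b(\phi)\leq\frac12\sqrt{b^2-a^2}+2^{-n}$. The threshold is zero as soon as $M(\phi)\geq\sqrt{b^2-a^2}$.

For $b=1$, the function $w=1-|\phi|$ is feasible in \eqref{eq:W}, so
\[
\varepsilon_1(\phi)=\max\bigl\{0,\ \bayes(\phi)+\opt(\phi)-\tfrac12\bigr\}.
\]
For example, let the labels be the majority of five unknown, linearly independent parities, under classification noise of unknown rate $\eta_0$. Then $M(\phi)=\frac38(1-2\eta_0)$ and $\bayes(\phi)=\eta_0$. So verification to arbitrary accuracy, with soundness for all label distributions, is possible exactly for $\eta_0\leq\frac3{22}$.
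\end{remark}

\subsection{Verifying \texorpdfstring{$1$}{1}-Agnostic Fourier-Sparse Learning}

For Fourier-sparse benchmarks, a short argument suffices. It adapts the single-query test of $L_2$-distance from \cite[Remark 4]{CHI24}, applying it after the prover's function has been pushed away from zero.

\begin{theorem}[Formal statement of Theorem~\ref{thm:explicit}, (c)]\label{thm:sparse}
Let $2\gamma\leq\varepsilon\leq1$. In both models there is an efficient one-message protocol in which the verifier either rejects or outputs a circuit $h:\X\to\{\pm1\}$, with the following guarantees.
\begin{itemize}
\item For every $\phi\in\Sb$ and every prover, the verifier outputs an $h$ with $\err(h)>\bayes(\phi)+\varepsilon$ with probability at most $\delta$.
\item The protocol is complete with error $\delta$ at every $\phi\in\CK\cap\Sb$ with $\varepsilon\geq\frac12\sqrt{b^2-\norm\phi^2}+2\gamma$.
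\end{itemize}
In particular, it is $1$-agnostic for Fourier-$k$-sparse functions, for all $k$ at once.
\end{theorem}

\begin{proof}
Let $r=2\varepsilon-3\gamma\geq\gamma$. The prover sends a circuit $p$ with values in $[-1,1]$, which the honest prover obtains from Lemma~\ref{lem:learn} with $\zeta=\gamma$ and confidence parameter $\delta/2$. The verifier sets $h=\sgn(p)$ and $g=p+rh$. It estimates
\[
Z=\frac{b^2+\E[g(x)^2-2g(x)y]}{2r}=\frac{b^2-\norm\phi^2+\norm{g-\phi}^2}{2r}
\]
to within $\gamma$, with failure probability $\delta/2$. It outputs $h$ if the estimate is at most $2\varepsilon-\gamma$, and rejects otherwise.

Wherever $h\phi<0$, we have $(g-\phi)^2\geq(r+|\phi|)^2\geq4r|\phi|$. For $\phi\in\Sb$ this gives
\[
\err(h)-\bayes(\phi)=\E\bigl[|\phi|\,\mathbf 1_{h\phi<0}\bigr]\leq\frac{\norm{g-\phi}^2}{4r}\leq\frac Z2 .
\]
Acceptance with an accurate estimate implies $Z\leq2\varepsilon$, which proves soundness. For completeness, we have $b^2-\norm\phi^2\leq(r-\gamma)^2$ and $\norm{g-\phi}\leq r+\gamma$. Hence $Z\leq r+\gamma^2/r\leq2\varepsilon-2\gamma$, and the verifier accepts.
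\end{proof}

\appendix

\section{Auxiliary Results and Proofs}\label{app}

We use the Guruswami--Sudan algorithm \cite{GS99} in the following form. Given at most $N$ distinct points of $\mathbb F\times\mathbb F$, where $\mathbb F$ is a finite field, it lists in time $\poly(n,N,|\mathbb F|)$ all polynomials of degree at most $n$ that pass through more than $\sqrt{nN}$ of the points.

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Let $\mathbb F$ have characteristic $2$ and size $16n/\gamma^4<|\mathbb F|\leq32n/\gamma^4$, and let $\Tr:\mathbb F\to\mathbb F_2$ be the trace. Index the positions by $(\alpha,\beta)\in\mathbb F^2$ and put $d_{\alpha,\beta}=(\Tr(\beta\alpha^{k-1}))_{k=1}^n$. With $P_s(X)=\sum_ks_kX^{k-1}$ we have
\[
\chi_s(d_{\alpha,\beta})=(-1)^{\Tr(\beta P_s(\alpha))}.
\]
The mean of this over $\beta$ is $1$ if $P_s(\alpha)=0$ and $0$ otherwise. For $s\neq0$, its mean over all positions therefore lies in $[0,n/|\mathbb F|]\subseteq[0,\gamma^2/2]$.

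Let $L=L(w)$, and let $\sigma_s$ be the sign of the correlation of $w$ with $\chi_s$. By Cauchy--Schwarz,
\[
\gamma^2|L|^2\leq\frac1q\sum_{i=1}^q\Bigl(\sum_{s\in L}\sigma_s\chi_s(d_i)\Bigr)^2\leq|L|+\frac{\gamma^2}2|L|^2 .
\]
Hence $|L|\leq2/\gamma^2$.

To compute $L$, collect all points $(\alpha,\xi)\in\mathbb F^2$ with $|\E_\beta[w_{\alpha,\beta}(-1)^{\Tr(\beta\xi)}]|\geq\gamma/2$. By Parseval, there are at most $N=4|\mathbb F|/\gamma^2$ of them. If $s\in L$, then $(\alpha,P_s(\alpha))$ is collected for at least $\gamma|\mathbb F|/2$ values of $\alpha$. Our choice of $|\mathbb F|$ makes this number exceed $\sqrt{nN}$. So the Guruswami--Sudan list contains $P_s$. We check each listed polynomial of the form $P_s$ directly.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:learn}]
Write $\phi=\clip_c(g)$ with $\sum_s|\hat g(s)|\leq K$. Put $\tau=\zeta^2/(100K)$ and $\alpha=\zeta^2/(40K^2)$. For every multiple $c'$ of $\tau$ in $[0,1]$ we run a Frank--Wolfe iteration \cite{FW56}. We analyze a run with $|c'-c|\leq\tau$, for which $\phi'=\clip_{c'}(g)$ satisfies $|\phi'-\phi|\leq\tau$.

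Let $\Gamma$ be an antiderivative of $\clip_{c'}$, and for $e:\X\to\mathbb R$ define
\[
\Phi(e)=\E\bigl[\Gamma(e)-\Gamma(g)-\phi'\cdot(e-g)\bigr].
\]
Write $p=\clip_{c'}(e)$. The function $\Gamma$ is convex with a $1$-Lipschitz derivative. Hence $\Phi$ is convex and $1$-smooth with gradient $p-\phi'$, and
\[
\tfrac12\norm{p-\phi'}^2\leq\Phi(e)\leq\min\bigl\{\tfrac12\norm{e-g}^2,\ \langle e-g,p-\phi'\rangle\bigr\}.
\]

Start with $e=0$, so that $\Phi(e)\leq K^2/2$. In each step, use Fact~\ref{fact:heavy} to obtain a non-empty list that contains all $s$ with $|\hat\phi(s)|\geq\tau$ or $|\hat p(s)|\geq\tau$. Estimate $\hat p(s)-\hat\phi(s)$ to within $\tau$ for each listed $s$. Pick the $s$ whose estimate has the largest magnitude, and let $v=\pm K\chi_s$, with the sign opposite to that of the estimate. Replace $e$ by $(1-\alpha)e+\alpha v$. This preserves $|e|\leq K$.

Let $\mu$ be the largest magnitude of a Fourier coefficient of $p-\phi'$. The estimates are within $2\tau$ of the coefficients of $p-\phi'$, and the unlisted coefficients have magnitude at most $3\tau$. Therefore
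\[
\langle v,p-\phi'\rangle\leq-K(\mu-5\tau)\leq\langle g,p-\phi'\rangle+5K\tau .
\]
By smoothness and $|v-e|\leq2K$, the new value of $\Phi$ is at most
\[
\Phi(e)+\alpha\langle v-e,p-\phi'\rangle+2\alpha^2K^2\leq(1-\alpha)\Phi(e)+\alpha(5K\tau+2\alpha K^2)=(1-\alpha)\Phi(e)+\alpha\frac{\zeta^2}{10}.
\]
After $\lceil\alpha^{-1}\ln(20K^2/\zeta^2)\rceil$ steps we have $\Phi(e)\leq\zeta^2/8$, and so $\norm{p-\phi}\leq\zeta/2+\tau\leq0.51\,\zeta$.

Finally, estimate $\E[(p(x)-y)^2]=\norm{p-\phi}^2+1-\norm\phi^2$ to within $\zeta^2/4$ for the result of every run, and output the one with the smallest estimate. It satisfies $\norm{p-\phi}^2\leq(0.51\,\zeta)^2+\zeta^2/2\leq\zeta^2$. There are polynomially many subroutine calls, so their total failure probability can be made at most $\delta$.
\end{proof}

\end{document}
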